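# A Short Derivation of the Asymptotic Buffer-Size Formula for Power-aware Buffering

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the formula of Ling, Chen and Chen for the best buffer size of a sensor node that receives packets of random size. The formula rests on an expansion, including the constant term, of the variance of the number of packets that fill the buffer. They deduce this expansion from a theorem of Lai and Siegmund. We prove it directly, for strongly nonlattice sizes with a finite third moment, from a finite geometric series, Plancherel's identity and monotonicity. The buffer-size formula then follows by completing a square.

We also determine the scope of the original statements. The variance expansion fails for constant sizes, so it needs some regularity hypothesis. The formula minimizes the approximate power function of the original analysis, but not in general the exact one. For comparison, we give the exact optimum for every size distribution with finite mean.

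## 1. Introduction

A battery-powered sensor node spends energy whenever it wakes its radio, and it spends power for as long as it keeps data in memory. A large buffer saves wakeups and a small buffer saves memory power. Ling, Chen and Chen [2010], henceforth LCC, studied this tradeoff for Poisson arrivals of randomly sized packets. Their main result (their Theorem 3) is the buffer size

$$
b^*=\sqrt{\frac{2\,b_{size}\,e^{wu}\lambda\mu}{p^{idle}}+\mu^2k^*},
\qquad
k^*=\frac{5c^4}{4}+\frac1{12}-\frac{2c^3\gamma}{3}. \tag{1}
$$

Here $\lambda$ is the arrival rate, and $\mu,c,\gamma$ are the mean, coefficient of variation and skewness of the packet size. The other symbols are hardware parameters. The difficulty in (1) lies in the constant $k^*$, which comes from the variance of a stopping time (their Theorem 1).

LCC obtain $k^*$ by specializing a random-walk theorem of Lai and Siegmund [1979], whose constant involves ladder heights and the minimum of the walk. Keener [1987] simplified that constant. For positive increments the expansion goes back to Smith [1959], who assumed a spread-out distribution. Daley and Mohan [1978] treated the larger class of strongly nonlattice distributions.

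Daley and Miyazawa [2018, Section 4] review this history and give a martingale proof. Their proof takes as an input that the remainder of the renewal function is directly Riemann integrable. Estimates for that remainder are a separate subject [Stone 1965; Carlsson 1983].

The proof below needs no ladder variables, martingales, key renewal theorem or imported remainder estimate. We subtract five explicit terms from each of two moment functions of the stopping time. Plancherel's identity bounds both remainders in a weighted mean square, and monotonicity makes the bounds pointwise.

The ingredients have precedents. The Laplace transforms of the moments are classical [Smith 1959; Cox 1962]. The geometric expansion is used for renewal mass functions and densities by Doney [2023]. Combining Plancherel's identity with monotonicity is an old Tauberian device, which we recall from the theory of generalized primes [Nyman 1949]. Our contribution is to combine these into a short, complete proof.

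Two statements of LCC are false if read literally, so we specify what is proved.

1. Their variance expansion is printed without a regularity hypothesis. For constant sizes the variance is $0$, whereas the expansion gives $1/12$. We prove it under the hypothesis of Daley and Mohan, with only the three moments needed to define $k^*$.
2. Their derivation of (1) replaces the power consumption by an approximation. We prove that $b^*$ minimizes this same approximation. It does not minimize the exact power even for exponential sizes. The exact problem is a stochastic clearing problem of the kind solved by Stidham [1977], and we include its short solution.

Section 2 fixes notation and states the variance theorem. Section 3 derives (1) and the exact optima. Section 4 compares the two buffering schemes, and Section 5 concludes. The Appendix proves the variance theorem and can be read directly after Section 2.

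## 2. Background

Packets arrive in a Poisson process of rate $\lambda$. Their sizes $y_1,y_2,\dots$ are independent copies of a positive random variable $y$ with finite mean $\mu$, and they are independent of the arrival times. Put

$$
S_0=0,\qquad S_n=y_1+\dots+y_n,\qquad \tau(b)=\min\{n\ge1:S_n>b\}.
$$

**Definition 1.** When $E[y^3]<\infty$, let $\sigma^2=\operatorname{Var}y$. The *coefficient of variation* is $c=\sigma/\mu$, and the *skewness* is $\gamma=E[(y-\mu)^3]/\sigma^3$. If $\sigma=0$, we read $c^3\gamma$ as $0$.

**Definition 2.** The size distribution is *regular* if $E[y^3]<\infty$ and it is strongly nonlattice, that is,

$$
\liminf_{|\theta|\to\infty}\bigl|1-E[e^{i\theta y}]\bigr|>0 .
$$

By the Riemann–Lebesgue lemma, every distribution with a density and a finite third moment is regular. This covers the exponential, Erlang and hyperexponential examples of LCC.

**Theorem 1** (LCC, Theorem 1). *For a regular size distribution, as $b\to\infty$,*

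$$
\operatorname{Var}\tau(b)=\frac{c^2b}{\mu}+k^*+o(1), \tag{2}
$$

*where $k^*$ is given in (1). The same holds if $\tau(b)$ is defined by $S_n\ge b$.*

The proof is in the Appendix. The power parameters are as follows.

| Symbol | Meaning |
|---|---|
| $e^{wu}>0$ | energy of one radio wakeup |
| $p^{idle}>0$ | power of one idle memory bank |
| $b_{size}>0$ | size of one memory bank |
| $h=p^{idle}/b_{size}$ | power needed to hold one byte |
| $C$ | power spent on per-packet and per-byte operations |

In the notation of LCC, $C=\lambda\bigl(\mu(2e^{TX}_w+e^w_m+e^r_m)+e^{wu}_w+2e^{resyn}_m\bigr)$. It does not depend on when the buffer is emptied.

## 3. Power-aware Buffering Schemes

### 3.1 Fixed-Size Buffering Scheme

The node empties its buffer after $N=\tau(b)$ packets. Let $t_1<t_2<\cdots$ be the arrival times in a cycle that starts at $t_0=0$. The mean cycle length is $E[N]/\lambda$. Cycles are independent and identically distributed, so the law of large numbers gives the long-run power

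$$
\overline{e^{FS}}(b)=C+\frac{\lambda}{E[N]}\left(e^{wu}+h\,E\sum_{i=1}^{N}(t_N-t_i)\,y_i\right). \tag{3}
$$

LCC evaluate (3) with three simplifications:

- Each $y_i$ in the sum is replaced by $\mu$, which turns its expectation into $\mu E[N(N-1)]/(2\lambda)$.
- $E[N]$ is replaced by $b/\mu$.
- $\operatorname{Var}N$ is replaced by its linear asymptote as $b\to\infty$.

Call the resulting function $J(b)$. This is the function that their main theorem minimizes.

**Theorem 2** (LCC, Theorem 3). *Suppose that the size distribution is regular and the radicand in (1) is positive. Then $b^*$ is the unique minimizer of $J$ on $(0,\infty)$, and*

$$
J(b^*)=C+hb^*+\tfrac12h\mu(c^2-1).
$$

*Proof.* We have $E[N(N-1)]=(E[N])^2-E[N]+\operatorname{Var}N$. By Theorem 1,

$$
\begin{aligned}
J(b)&=C+\frac{\lambda\mu e^{wu}}{b}+\frac{h\mu^2}{2b}\left(\frac{b^2}{\mu^2}+\frac{(c^2-1)b}{\mu}+k^*\right)\\
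&=C+hb^*+\frac{h\mu(c^2-1)}2+\frac{h\,(b-b^*)^2}{2b}.
\end{aligned}
$$

The last term is nonnegative and vanishes only at $b=b^*$. ∎

Regularity is used only to justify (2). If (2) is substituted formally, as LCC do for constant sizes, the same identity applies to any distribution with a finite third moment.

Together with the Appendix, this completes the derivation of (1). We next examine the effect of the three simplifications. Let

$$
U(x)=E[\tau(x)]=\sum_{n\ge0}P(S_n\le x).
$$

This function is at least $1$ for $x\ge0$. It is finite because $P(S_n\le x)\le e^{x}(E[e^{-y}])^n$.

**Theorem 3** (cf. Stidham [1977]). *For any positive size distribution with finite mean, let $b^\circ$ be the unique solution of*

$$
\int_0^{b^\circ}U(x)\,dx=\frac{\lambda e^{wu}}{h}. \tag{4}
$$

*Then $b^\circ$ minimizes the exact power (3), and the minimum is $C+hb^\circ$.*

*Proof.* The sum in (3) equals $\sum_{0\le n<N}S_n(t_{n+1}-t_n)$. Arrival times are independent of sizes, so its mean is $\lambda^{-1}E\sum_{0\le n<N}S_n$. The left side of (4) equals $E\sum_{n\ge0}(b^\circ-S_n)^+$. Therefore

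$$
\overline{e^{FS}}(b)-C-hb^\circ=\frac{h}{E[N]}\,E\left[\sum_{n\ge0}(b^\circ-S_n)^+-\sum_{0\le n<N}(b^\circ-S_n)\right]. \tag{5}
$$

The bracket is nonnegative. It vanishes for $b=b^\circ$, since then $n<N$ exactly when $S_n\le b^\circ$. ∎

For exponential sizes, $U(x)=1+x/\mu$ and $k^*=0$. Hence

$$
b^\circ=\sqrt{(b^*)^2+\mu^2}-\mu<b^*.
$$

The event $b^\circ<S_1<b^*$ has positive probability, so (5) is strictly positive at $b=b^*$. Thus $b^*$ is not an exact minimizer. The counterpart of (1) for the exact power is the following.

**Corollary 1.** *Fix a regular size distribution and let $\lambda e^{wu}/h\to\infty$. Then*

$$
b^\circ=\sqrt{\frac{2\lambda\mu e^{wu}}{h}+\mu^2k^\circ+o(1)}-\frac{\mu(1+c^2)}2,
\qquad
k^\circ=\frac1{12}+\frac{c^2}2-\frac{c^4}4+\frac{c^3\gamma}3 .
$$

*In particular, $b^*/b^\circ\to1$ and $b^*-b^\circ\to\mu(1+c^2)/2$.*

*Proof.* After rescaling, equation (12) of the Appendix reads

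$$
2\mu\int_0^bU(x)\,dx=\left(b+\tfrac12\mu(1+c^2)\right)^2-\mu^2k^\circ+o(1).
$$

Since $b^\circ\to\infty$, we may insert this in (4) and solve for $b^\circ$. ∎

### 3.2 Fixed-Interval Buffering Scheme

In this scheme the node wakes its radio and empties its buffer every $T$ time units. At time $t$ within a period, the mean content is $\lambda\mu t$. The power is therefore

$$
\overline{e^{FI}}(T)=C+\frac{e^{wu}}T+\frac{h\lambda\mu T}2 .
$$

Its minimum is $C+\sqrt{2h\lambda\mu e^{wu}}$, attained at $T^*=\sqrt{2e^{wu}/(h\lambda\mu)}$. This is Theorem 4 of LCC, and it involves no approximation.

## 4. Performance Comparison

Comparisons between quantity-triggered and time-triggered clearing are familiar in operations research; see, for example, [Mine and Makis 1984]. In the present model the outcome does not depend on the size distribution.

**Corollary 2.** *For every positive size distribution with finite mean, $\overline{e^{FS}}(b^\circ)<\overline{e^{FI}}(T^*)$.*

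*Proof.* Wald's equation gives $\mu U(x)=E[S_{\tau(x)}]>x$. By (4), $(b^\circ)^2/(2\mu)<\lambda e^{wu}/h$. Equivalently, $hb^\circ<\sqrt{2h\lambda\mu e^{wu}}$. ∎

LCC report a tie for exponential sizes and an advantage for fixed intervals at high variance. Those conclusions concern $J$ and do not carry over to the exact power (3).

## 5. Conclusion and Future Work

For regular sizes, the variance expansion behind (1) follows from one finite expansion and one mean-square estimate. The size $b^*$ minimizes the approximate power function of LCC. For large buffers it exceeds the exact optimum by $\mu(1+c^2)/2+o(1)$.

We have not determined which nonlattice distributions outside the regular class satisfy (2). The proof needs only a uniform square-integral bound at high frequencies, so it may be useful for that question.

## Appendix

*Proof of Theorem 1.* Rescale so that $\mu=1$, and put

$$
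a=\tfrac12E[y^2]=\tfrac12(1+c^2),\qquad m=E[y^3]=1+3c^2+c^3\gamma. \tag{6}
$$

All functions of $t$ vanish for $t<0$. We write $*$ for convolution and $\hat u(s)=\int_0^\infty e^{-st}u(t)\,dt$ for $\operatorname{Re}s>0$.

Since $\tau(t)>n$ exactly when $S_n\le t$,

$$
U_1(t):=E[\tau(t)]=\sum_{n\ge0}P(S_n\le t),\qquad
U_2(t):=E\binom{\tau(t)+1}{2}=\sum_{n\ge0}(n+1)P(S_n\le t).
$$

Both functions are nondecreasing, and $\operatorname{Var}\tau=2U_2-U_1-U_1^2$.

The function $f(t)=P(y>t)$ is the density of a random variable $Z$ with $E[Z]=a$ and $E[Z^2]=m/3$. Set

$$
\varphi(s)=E[e^{-sy}],\qquad g=\hat f=\frac{1-\varphi}{s},\qquad z=1-g .
$$

The transform of $P(S_n\le t)$ is $\varphi^n/s$. Summing over $n$ gives

$$
\hat U_j=\frac1{s(1-\varphi)^j}=\frac1{s^{j+1}g^j}\qquad(j=1,2). \tag{7}
$$

We expand (7) by the algebraic identities

$$
\frac1g=\sum_{k=0}^4z^k+\frac{z^5}{g},\qquad
\frac1{g^2}=\sum_{k=0}^4(k+1)z^k+\frac{z^5(1+5g)}{g^2}.
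$$

Define $A_0(t)=t$ and $A_{k+1}=A_k-f*A_k$, so that $\hat A_k=z^k/s^2$. Put

$$
P_1(t)=\sum_{k=0}^4A_k(t),\qquad P_2(t)=\sum_{k=0}^4(k+1)\int_0^tA_k(x)\,dx,\qquad w_j=U_j-P_j .
$$

The two identities then say that

$$
\hat w_1=z^5\,\hat U_1,\qquad \hat w_2=z^5(1+5g)\,\hat U_2. \tag{8}
$$

**Step 1: the explicit terms.** Call a function $u$ *small* if it is bounded, integrable and $o(1/t)$. A bounded, nonincreasing, integrable function on $[0,\infty)$ is small, because $0\le tu(t)\le2\int_{t/2}^tu$. A convolution of small functions is small, by $t(u*v)=(tu)*v+u*(tv)$ and dominated convergence.

In particular $f$, $f_1(t)=P(Z>t)$ and $f_2(t)=E[(Z-t)^+]$ are small. Their integrals are $1$, $a$ and $m/6$. Since $\hat f_1=z/s$, comparing transforms of continuous functions gives

$$
A_1(t)=\int_0^tf_1=a-f_2(t),\qquad A_2=f_1*f_1 .
$$

It follows that $A_2,A_3,A_4$ are small, with integrals $a^2,0,0$. Hence

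$$
P_1(t)=t+a+o(1/t),\qquad P_2(t)=\frac{t^2}2+2at-\frac m3+3a^2+o(1). \tag{9}
$$

**Step 2: a mean-square bound for the remainders.** We show that

$$
\int_0^\infty t^4w_j(t)^2\,dt<\infty\qquad(j=1,2). \tag{10}
$$

Both $y$ and $Z$ have finite second moments. So $\varphi$, $g$ and their first two derivatives are bounded on $\operatorname{Re}s\ge0$. In particular $|\varphi'|\le1$ and $z=O(|s|)$.

If $\varphi(i\theta)=1$ for some real $\theta\ne0$, then $\varphi(in\theta)=1$ for every integer $n$, contrary to regularity. By regularity and continuity, there is thus a $\delta>0$ with $|1-\varphi(i\theta)|\ge2\delta$ for all $|\theta|\ge1$. Let $s=\varepsilon+i\theta$ with $0<\varepsilon\le\delta$. The following bounds are uniform in $\varepsilon$.

- *Suppose $|\theta|\ge1$.* Then $|1-\varphi(s)|\ge\delta$. By (7) and (8), $s\hat w_j$ is a polynomial in $g$ and $1/(1-\varphi)$, so it is bounded together with its first two derivatives. Hence $\hat w_j''(s)=O(1/|\theta|)$.

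- *Suppose $|\theta|\le1$.* The function $g$ has no zero on the compact rectangle $[0,\delta]+i[-1,1]$, since $g(0)=1$ and $\varphi\ne1$ at the other points. So $\hat w_j=s^{-j-1}z^5G_j$, where $G_j$ and its first two derivatives are bounded. For $l\le2$, the $l$th derivative of $z^5G_j$ is $O(|s|^{5-l})$. Leibniz's rule gives $\hat w_j''(s)=O(|s|^{2-j})=O(1)$.

The function $\theta\mapsto\hat w_j''(\varepsilon+i\theta)$ is the Fourier transform of the integrable function $t^2e^{-\varepsilon t}w_j(t)$. By Plancherel's identity,

$$
\int_0^\infty t^4w_j(t)^2e^{-2\varepsilon t}\,dt=\frac1{2\pi}\int_{-\infty}^\infty|\hat w_j''(\varepsilon+i\theta)|^2\,d\theta=O(1).
$$

Letting $\varepsilon\downarrow0$ proves (10) by monotone convergence.

**Step 3: a pointwise bound.** By induction, $A_k$ is $2^k$-Lipschitz and vanishes at $0$. So for $t\ge2$, the function $P_j$ has Lipschitz constant $L=Kt^{j-1}$ on $[t-1,t+1]$, where $K$ is an absolute constant.

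Put $\eta=|w_j(t)|$ and $\ell=\min\{1,\eta/(2L)\}$. Because $U_j$ is nondecreasing, $|w_j|\ge\eta/2$ throughout $[t,t+\ell]$ if $w_j(t)>0$, and throughout $[t-\ell,t]$ if $w_j(t)<0$. Now (10) gives $\eta^2\ell=O(t^{-4})$. Thus either $\eta=O(t^{-2})$ or $\eta^3=O(t^{j-5})$. In both cases,

$$
w_1(t)=O(t^{-4/3}),\qquad w_2(t)=O(t^{-1}). \tag{11}
$$

By (11), the expansions (9) hold with $U_j$ in place of $P_j$. Therefore

$$
\operatorname{Var}\tau(t)=2U_2(t)-U_1(t)-U_1(t)^2=(2a-1)t+5a^2-a-\frac{2m}3+o(1).
$$

By (6), $2a-1=c^2$ and

$$
5a^2-a-\frac{2m}3=\frac{5c^4}4+\frac1{12}-\frac{2c^3\gamma}3=k^* .
$$

This is (2). Defining $\tau(t)$ by $S_n\ge t$ replaces $U_j(t)$ by its left limit, which has the same expansion. ∎

*Remark.* By (11), $w_1$ is integrable. By (8), $\hat w_1(s)=O(s^3)$ as $s\downarrow0$, so $\int_0^\infty w_1=0$. Step 1 then gives the expansion used in Corollary 1:

$$
\int_0^tU_1(x)\,dx=\frac{t^2}2+at-\frac m6+a^2+o(1)=\frac{(t+a)^2-k^\circ}{2}+o(1), \tag{12}
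$$

since $m/3-a^2=k^\circ$ by (6).
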